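# UNIQUENESS OF THE PARAFAC SOLUTION WITH LINKED LOADINGS: CONDITIONS ON THE SEPARATE MODES OF A MULTIMODAL FACTOR ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ACKNOWLEDGEMENTS

The question treated here is Harshman's, and the theorem being extended is Jennrich's. Two of the lemmas adapt arguments of Flanders and of Kruskal. These and other debts are specified where they arise.

## ABSTRACT

Jennrich's theorem makes a PARAFAC solution unique when each loading matrix has full column rank. Its known extensions that examine the matrices one at a time allow a number of factors only linear in the size of the modes. Here rank is replaced by an "$n$-fold rank", defined through transcendence degree. This is full for matrices of full column rank, and also for $n\times r$ matrices with algebraically independent entries.

Consider error-free complex data with a fixed number $d\ge3$ of modes and $r\le\delta n^{d-1}$ factors. Suppose that every set of columns of each loading matrix has nearly full $n$-fold rank. It is proved that any other $r$-factor solution agrees with the given one, after permutation and scaling, up to errors of rank at most $Cr/n^{d-2}$. The matrices may depend on one another arbitrarily. In particular, the solution is unique when $r<n^{d-2}/C$. A further condition, on the matrices taken $d-1$ at a time, gives exact uniqueness throughout the range $r\le\delta n^{d-1}$. None of these orders of magnitude can be improved.

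It follows that a generic symmetric $n\times\dots\times n$ array with $r\le cn^{d-1}$ terms has no other decomposition, symmetric or not, with at most $r$ terms. The same holds for generic $n\times n\times n$ arrays built from $r\le cn^2$ terms with symmetric slices. The positive constants $\delta$, $C$ and $c$ depend only on $d$, and are not computed.

## CONTENTS

I. Introduction: The Search for Minimal Conditions of Uniqueness
II. The Principle of $n$-Fold Rank
III. Development of the Matching Argument
IV. Testing the Limits of the Principle
V. A Uniqueness Theorem for Separately Adequate Modes
VI. Generalization to Symmetric and Other Linked Models
VII. The Theorem in Relation to Other Uniqueness Results
References

## I. INTRODUCTION: THE SEARCH FOR MINIMAL CONDITIONS OF UNIQUENESS

A factor can be given a substantive interpretation only if the data leave little choice about what that factor is. The PARAFAC model represents a $d$-mode array as

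$$(1)\qquad [A^1,\dots,A^d]=\sum_{i=1}^r a^1_i\otimes\dots\otimes a^d_i ,$$

where $a^k_i$ is column $i$ of the loading matrix $A^k$. Jennrich proved that, for three modes, matrices of full column rank are determined by the array up to permutation and scaling (Harshman, 1970, Section V). Harshman had already recovered ten factors from an $8\times8\times8$ array, and he left open how far the hypothesis could be relaxed.

### What Must Be Known About Each Mode?

A notable feature of Jennrich's theorem is that it places no requirement on the relations *between* the modes. Each matrix is examined by itself. The theorem of Kruskal (1977), extended to $d$ modes by Sidiropoulos and Bro (2000), shares this feature. For matrices with $n$ rows, however, it stops near $r=dn/2$, while a count of parameters leaves room for about $n^{d-1}/d$ factors.

### Is Generic Uniqueness Enough?

Theorems of generic uniqueness reach much further, but they assume that the matrices are chosen independently of one another. In many applications they are linked. Two are equal in the model of Carroll and Chang (1970), and all are equal when the data are moments of a mixture. Such loadings form a set of measure zero, on which a theorem about independent matrices is silent.

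We therefore ask what can be concluded when each matrix is in general position *by itself*. The answer is that, with up to a constant times $n^{d-1}$ factors, every competing $r$-factor solution $B^1,\dots,B^d$ has the form

$$(2)\qquad B^k=A^kRD_k+E_k\qquad(k=1,\dots,d).$$

Here $R$ is a permutation matrix, the $D_k$ are diagonal with product $I$, and each $E_k$ has rank $O(r/n^{d-2})$. The errors can really occur, but they are excluded by a condition involving only $d-1$ modes at a time. For three modes, conditions on single matrices and on pairs thus give uniqueness for a number of factors quadratic in $n$.

Throughout, the data are error-free and the scalars are complex. Competing matrices may have zero columns, so solutions with fewer factors are included. A solution is called *unique* if every competitor satisfies (2) with all $E_k=0$.

## II. THE PRINCIPLE OF $n$-FOLD RANK

Rank counts the free parameters in a linear combination of the rows of a known matrix. We shall instead take several combinations, and count also the parameters contributed by the matrix itself.

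For an array $Z$, let $\operatorname{trdeg}Z$ be the transcendence degree over $\mathbb Q$ of the field generated by its entries. For a matrix $A$ with $\sigma$ columns, define its *$m$-fold rank* and its *defect* by

$$(3)\qquad \rho_m(A)=\frac1m\max_\Phi\operatorname{trdeg}(\Phi A),\qquad \operatorname{def}_m(A)=\sigma-\rho_m(A),$$

where $\Phi$ ranges over the complex matrices with $m$ rows. Both quantities depend only on the row space, and we use them for subspaces as well. We write $A_T$ for the submatrix with columns in $T$.

A *generic* choice will mean one whose coefficients are algebraically independent over all numbers chosen earlier. For generic $\Phi$ we call $\Phi A$ a *generic projection*. It attains the maximum in (3), because its polynomial relations survive specialization of $\Phi$.

A matrix of full column rank has defect zero for every $m$. A matrix with $n$ rows and algebraically independent entries has $\operatorname{def}_n=0$, however many columns it has. Multiplying the columns by nonzero scalars changes $\rho_m$ by at most $\sigma/m$.

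**Lemma 1.** Let $A$ have $\sigma$ columns.

(a) We have $\operatorname{rank}A\le\rho_m(A)\le\sigma$, and $\rho_m(A)$ is nonincreasing in $m$. A generic projection with at least $m$ rows has the same $m$-fold rank as $A$.

(b) For disjoint column sets $T_j$, we have $\sum_j\operatorname{def}_m(A_{T_j})\le\operatorname{def}_m(A)$.

(c) Reducing the columns modulo a $p$-dimensional subspace increases $\operatorname{def}_m$ by at most $p+p\sigma/m$.

(d) If the rows of $A$ are orthogonal to a $z$-dimensional subspace having a basis with entries in a field of transcendence degree $\tau$, then $z\le\operatorname{def}_m(A)+\tau/m$.

(e) If $m\ge4$, at most $4\operatorname{def}_m(A)$ columns are zero or parallel to another column.

*Proof:* (a) Over the field generated by $A$, a generic projection with $m$ rows has transcendence degree $m\operatorname{rank}A$. It has $m\sigma$ entries. The transcendence degree of a set of its rows is submodular and depends only on the number of rows, so it is concave in that number. Finally, the first $m$ rows of a larger generic projection are again a generic projection.

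(b) Transcendence degree is subadditive, and defects are nonnegative.

(c) Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ annihilates the subspace and $\operatorname{rank}\Phi_1\le p$. Then $\operatorname{trdeg}(\Phi_1A)\le p(m+\sigma)$.

(d) Over the given field, each row of $\Phi A$ has at most $\sigma-z$ free coordinates.

(e) A zero column has defect one. A class of $j\ge2$ parallel columns has $m$-fold rank at most $1+j/m\le3j/4$. Apply (b). ∎

By (c), if the columns indexed by $T$ lie in a $p$-dimensional subspace, then

$$(4)\qquad |T|\le\operatorname{def}_m(A_T)+p+p|T|/m .$$

## III. DEVELOPMENT OF THE MATCHING ARGUMENT

The plan is to enlarge one mode of two competing solutions until it has almost full ordinary rank. A permutation lemma then matches almost all the factors, and the matching is carried back to the original loadings.

### Conventions

In this section all objects depend on a suppressed index tending to infinity, while the number of modes stays fixed. The notation $x=o(y)$ means $x/y\to0$. The principal set of columns is $S$, of size $\sigma\ge1$, and *almost all* means all but $o(\sigma)$. An integer that is $o(\sigma)$ is eventually zero if $\sigma$ stays bounded.

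A matrix or subspace is *$m$-full* if its restriction to $S$ has $\operatorname{def}_m=o(\sigma)$. By Lemma 1(a), this property passes to smaller $m$ and to generic projections with at least $m$ rows. We obtain intermediate scales $t=o(m)$ by dividing $m$ by a quantity that tends to infinity slowly enough to preserve the stated relations.

Vectors are multiplied entrywise. For subspaces $U,V$, the product $UV$ is the span of the vectors $uv$ with $u\in U$, $v\in V$. The dimension of a product of row spaces equals the rank of the family of tensor products of corresponding columns. (This language is customary in coding theory; see Mirandola and Zémor, 2015.)

Competing terms are indexed by a second set $S'$, possibly empty, with $|S'|\le\sigma$. On $\mathbb C^{S\cup S'}$, orthogonality refers to the bilinear form

$$\langle x,y\rangle=\sum_{i\in S}x_iy_i-\sum_{j\in S'}x_jy_j .$$

Subspaces $Y_1,\dots,Y_h$ are *balanced* if $Y_1\perp Y_2\cdots Y_h$. For row spaces, this says that the tensor products of corresponding columns have the same sum over $S$ as over $S'$. The order of the subspaces is immaterial.

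### Enlarging a Mode

The first lemma rests on an observation of Flanders (1962) about an element of maximal rank in a space of matrices.

**Lemma 2.** Let $H,Q\subseteq\mathbb C^N$ be subspaces, and let $M$ be spanned by $t$ generic vectors of $H$. There is a subspace $Q_0\subseteq Q$, of codimension at most $N/t$, with $HQ_0\subseteq MQ$.

*Proof:* Let the vectors be $x_1,\dots,x_t$, and put $P_j=x_1Q+\dots+x_jQ$. For some $j$ we have $\dim P_j/P_{j-1}\le N/t$. For $x\in H$, multiplication by $x$ gives a map $L_x:Q\to\mathbb C^N/P_{j-1}$. Since $x_j$ is generic, $L_{x_j}$ has the largest rank among these maps. Let $Q_0$ be its kernel.

If some $L_x$ sent a vector of $Q_0$ outside the image of $L_{x_j}$, then $L_{x_j}+\varepsilon L_x$ would have larger rank for small $\varepsilon\ne0$. Hence $HQ_0\subseteq P_j$. ∎

**Lemma 3.** Let $Y_1,\dots,Y_h$ be balanced. Suppose that $Y_1$ is $m$-full and the others have dimension $o(m)$, and put $P=Y_2\cdots Y_h$. Then $\dim P\le|S'|+o(\sigma)$. Moreover, $P^\perp$ contains $Y_1$, and its restriction to $S$ has dimension $\sigma-o(\sigma)$.

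*Proof:* Let $Z$ consist of the vectors of $P$ that vanish on $S'$. Bases of $Y_2,\dots,Y_h$ have $o(m\sigma)$ entries in all, and $Z$ has a basis over the field they generate. Since $Z\perp Y_1$, Lemma 1(d) gives $\dim Z=o(\sigma)$.

Now $\dim P\le|S'|+\dim Z$. Also, $Z$ is the annihilator in $\mathbb C^S$ of the restriction of $P^\perp$. ∎

### Independence of Products

The next lemma requires no independence between its different matrices.

**Lemma 4.** Let $S$ be a disjoint union of blocks of size $b=o(m)$, and let the vectors $u_i$ be linearly independent within each block. Let $W_1,\dots,W_h$ be $m$-full matrices, where $h\ge0$ is fixed, and put

$$z_i=u_i\otimes w^1_i\otimes\dots\otimes w^h_i .$$

(i) If $h\ge1$ and $\sigma=o(bm^h)$, the $z_i$ have rank $\sigma-o(\sigma)$.

(ii) If $p=o(bm^h)$ and $p=o(\sigma)$, a subspace of dimension at most $p$ contains only $o(\sigma)$ of the $z_i$.

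*Proof:* We show that (ii) holds for $h=0$, that (i) for $h$ implies (ii) for $h$, and that (ii) for $h-1$ implies (i) for $h$.

*Assertion (ii).* Suppose that, along a subsequence, a set $T$ with $|T|\ge\eta\sigma$ has rank at most $p$, where $\eta>0$ is fixed. At least $\eta\sigma/(2b)$ blocks meet $T$ in $b'=\lceil\eta b/2\rceil$ or more elements. Choose a sub-block of $b'$ such elements in each. If $h=0$, one sub-block already has rank $b'>p$, a contradiction.

Let $h\ge1$. The sub-blocks have total size at least $\eta^2\sigma/4$, which eventually exceeds $2p$. Form as many disjoint groups of $\lfloor2p/b'\rfloor+1$ sub-blocks as possible. These groups cover at least $\eta^2\sigma/8$ elements. By Lemma 1(b) and averaging, there is a group $T'$ on which the defects of all the $W_l$ are $o(|T'|)$. Also

$$2p<|T'|\le2p+b'=o(b'm^h).$$

Assertion (i), applied on $T'$, gives rank $(1-o(1))|T'|>p$, a contradiction.

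*Assertion (i).* Choose $t=o(m)$ with $b=o(t)$ and $\sigma=o(bt^h)$. Take generic projections, with $t$ rows, of the matrix $(u_i)$ and of $W_1,\dots,W_{h-1}$. The blocks remain independent. Let $Q$ be the product of the resulting row spaces, and let $H\subseteq\mathbb C^S$ be the orthogonal complement of the product of $Q$ with the row space of $W_h$. Projection cannot increase rank, so it suffices to show that $\dim H=o(\sigma)$.

Let $M$ be spanned by $t$ generic vectors of $H$. The rows of $W_h$ are orthogonal to $MQ$. Lemma 3, with $S'$ empty, gives $\dim MQ=o(\sigma)$.

Take $Q_0$ from Lemma 2, and let $T$ be the set of coordinates at which all of $Q_0$ vanishes. The restriction of $Q$ to $T$ has dimension at most $\sigma/t$, which is both $o(\sigma)$ and $o(bt^{h-1})$. Assertion (ii) for $h-1$, at scale $t$, gives $|T|=o(\sigma)$. Some $\pi\in Q_0$ vanishes only on $T$, and therefore

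$$\dim H\le\dim(H\pi)+|T|\le\dim MQ+|T|=o(\sigma).\qquad∎$$

**Lemma 5.** Let $W_2,\dots,W_d$ be $m$-full, and let $q\ge0$ be an integer with $q+1=o(m)$ and $\sigma=o((q+1)m^{d-2})$. Let the $u_i$ be arbitrary vectors. If

$$\sum_{i\in S}u_i\otimes w_i^2\otimes\dots\otimes w_i^d$$

is a sum of $s\le\sigma$ product tensors, then all but at most $s+o(\sigma)$ of the $u_i$ lie in one subspace of dimension at most $q$.

*Proof:* Remove disjoint independent sets of $b=q+1$ of the $u_i$ for as long as possible, and let $S_1$ index their union. The remaining vectors span at most $q$ dimensions. Suppose that $|S_1|\ge s+\eta\sigma$ along a subsequence, with $\eta>0$ fixed.

Choose $t=o(m)$ with $b=o(t)$ and $\sigma=o(bt^{d-2})$. Apply generic projections with $t$ rows to modes $1,\dots,d-1$ of both expressions. Let $P\subseteq\mathbb C^{S\cup S'}$ be the product of the resulting row spaces, where $|S'|=s$. Lemma 3, with mode $d$ as the full mode, gives $\dim P\le s+o(\sigma)$. Lemma 4(i), applied on $S_1$ with $h=d-2$, gives $\dim P\ge|S_1|-o(\sigma)$. These are incompatible. ∎

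### An Approximate Permutation Lemma

The following is a version of the permutation lemma of Kruskal (1977) that tolerates errors of small rank. Its last step is in the spirit of Karam's (2022) comparison of off-diagonal rank with rank modulo diagonal matrices.

**Lemma 6.** Let $(u_i)_{i\in S}$ and $(u'_j)_{j\in S'}$ be two families of $\sigma$ vectors in one space, the first of rank $\sigma-o(\sigma)$, and let $q=o(\sigma)$. Suppose that, uniformly for $J\subseteq S'$, at least $|J|-o(\sigma)$ of the $u_i$ lie in

$$\operatorname{span}\{u'_j:j\in J\}+X_J,\qquad\text{where }\dim X_J\le q .$$

Then $S'$ can be identified with $S$, and nonzero scalars $\mu_i$ chosen, so that the differences $u'_i-\mu_iu_i$ span $o(\sigma)$ dimensions.

*Proof:* Taking $J=S'$ shows that the $u'_j$ have rank $\sigma-o(\sigma)$, and that their span has codimension $o(\sigma)$ in the span of both families. Let $S_0\subseteq S'$ index a basis among the $u'_j$, and extend it to a basis of the larger span. Let $\Gamma$ be the matrix whose row $i$ lists the $S_0$-coordinates of $u_i$. After deleting $o(\sigma)$ rows, we may assume that the rows of $\Gamma$ are independent.

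For every $J\subseteq S_0$, the hypothesis supplies a row set $I(J)$ with

$$(5)\qquad |I(J)|\ge|J|-o(\sigma),\qquad \operatorname{rank}\Gamma[I(J),S_0\setminus J]\le q .$$

Call a row set *doubled* if it has nonsingular square submatrices on two disjoint column sets. Remove disjoint doubled sets of more than $\sqrt{q\sigma}$ rows for as long as possible. Let there be $g$ of them, with $\sigma_2$ rows in all, and let $I_*$ be the remainder. Notice that $qg\le\sqrt{q\sigma}=o(\sigma)$.

Choose $J$ by including each element of $S_0$ independently with probability $1/2$. For a row set $I$, let its nullity be $|I|-\operatorname{rank}\Gamma[I,S_0\setminus J]$. By (5), $|I\cap I(J)|$ is at most $q$ plus this nullity.

The expected nullity of $I_*$ is at most $|I_*|/2$, as one sees from a single column basis. For a doubled set $I$ it is at most $|I|/4$. Indeed, the surviving columns of the first basis can be completed from the second, and each completing column survives with probability $1/2$. Summing gives

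$$\frac\sigma2-o(\sigma)\le\mathbb E|I(J)|\le q(g+1)+\frac{\sigma_2}4+\frac{\sigma-\sigma_2}2 .$$

Hence $\sigma_2=o(\sigma)$.

Take a maximal doubled subset $I_0\subseteq I_*$, possibly empty, with column sets $L$ and $L'$. Its size is at most $\sqrt{q\sigma}$. Form the Schur complements of $\Gamma[I_0,L]$ and of $\Gamma[I_0,L']$. Restrict both to the rows $I_*\setminus I_0$ and the columns outside $L\cup L'$, and call the results $\Gamma_1$ and $\Gamma_2$. Each differs from the corresponding submatrix of $\Gamma$ by a matrix of rank at most $|I_0|$. Each therefore has rank $\sigma-o(\sigma)$, and only $o(\sigma)$ zero rows.

If $(\Gamma_1)_{ij}$ and $(\Gamma_2)_{ij'}$ were both nonzero with $j\ne j'$, then $I_0\cup\{i\}$ would be doubled. Thus almost every row of $\Gamma_1$ has exactly one nonzero entry. By the rank of $\Gamma_1$, we can choose $\sigma-o(\sigma)$ such rows whose entries lie in distinct columns.

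Match these rows to their columns, and take $\mu_i$ to be the reciprocal of the entry. The corresponding differences $u'_i-\mu_iu_i$ span $o(\sigma)$ dimensions. Match the remaining $o(\sigma)$ indices arbitrarily, with $\mu_i=1$. ∎

### Matching Almost All Factors

Two product tensors *agree modulo* $X_1,\dots,X_d$ if they become equal when mode $k$ is reduced modulo $X_k$ for every $k$.

**Lemma 7.** Suppose that $[A^1,\dots,A^d]=[B^1,\dots,B^d]$, where all matrices have $\sigma$ columns and each $A^k$ is $n$-full. Let $q\ge0$ be an integer with $q+1=o(n)$ and $\sigma=o((q+1)n^{d-2})$. Then, after the competing terms are renumbered, almost all corresponding terms agree modulo subspaces $X_1,\dots,X_d$ of dimension at most $q$.

*Proof:* Replacing $q$ by $\min(q,\lfloor\sigma/\sqrt n\rfloor)$ preserves the hypotheses, so assume $q=o(\sigma)$. Choose scales $t_1=n,t_2,\dots,t_d,t$ with

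$$t_{k+1}=o(t_k),\qquad t=o(t_d),\qquad q+1=o(t),\qquad\sigma=o((q+1)t^{d-2}).$$

Let $\Phi_1$ be the identity, and let $\Phi_k$ be generic with $t_k$ rows for $k\ge2$. Let $V_k\subseteq\mathbb C^{S\cup S'}$ be the row space of $\Phi_k(A^k\,|\,B^k)$. These spaces are balanced, and $V_k$ is $t_k$-full.

*Step 1: finding the matching.* Put $Y_1=(V_2\cdots V_d)^\perp$. Let $u_i$ and $u'_j$ be the columns, on $S$ and on $S'$, of a matrix with row space $Y_1$. By Lemma 3, the $u_i$ have rank $\sigma-o(\sigma)$.

The spaces $Y_1,V_2,\dots,V_d$ are balanced. Reducing the first mode modulo $\operatorname{span}\{u'_j:j\in J\}$ leaves at most $\sigma-|J|$ competing terms. Lemma 5, at scale $t$, therefore gives the hypothesis of Lemma 6. The error is uniform in $J$, since we may apply Lemma 5 to the worst $J$ at each index of the sequence.

Identify $S'$ with $S$ as in Lemma 6, and write vectors of $\mathbb C^{S\cup S'}$ as pairs $(x,x')$. Say that a subspace is *tied by* $\mu$ if $\mu$ has no zero entry and $x'=\mu x$ throughout the subspace. Lemma 6 gives a subspace $H_1\subseteq Y_1$, of dimension $\sigma-o(\sigma)$, tied by some $\mu^1$.

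*Step 2: carrying the matching to the other modes.* We construct, in turn, subspaces $H_k$ of dimension $\sigma-o(\sigma)$, tied by vectors $\mu^k$. Once $H_k$ and $\mu^k$ are fixed, let $N_k$ be spanned by $t$ generic vectors of $V_k$. Then let $M_k$ be spanned by $t$ generic vectors of $H_k$. By Lemma 1(a), $M_k$ is $t$-full. We maintain the condition that

$$(6)\qquad N_1+M_1,\ \dots,\ N_k+M_k,\ V_{k+1},\ \dots,\ V_d\quad\text{are balanced.}$$

This holds for $k=1$, since $V_1+H_1\subseteq Y_1$.

Suppose that it holds for $k-1$. Let $Y_k$ be the orthogonal complement of the product of all members of that list other than $V_k$. By Lemma 3 at scale $t_k$, the space $Y_k$ contains $V_k$, and its restriction to $S$ has dimension $\sigma-o(\sigma)$. Put

$$Q=M_1\cdots M_{k-2}V_{k+1}\cdots V_d ,$$

a product of $d-2$ spaces, each $t$-full. The space $M_{k-1}$ was chosen after all of them. Lemma 2 thus gives $Q_0\subseteq Q$, of codimension at most $2\sigma/t$, with

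$$H_{k-1}Q_0\subseteq M_{k-1}Q\perp Y_k .$$

We have $2\sigma/t=o(t^{d-2})$. Lemma 4(ii), with $b=1$ and $u_i=1$, shows that the common zeros of $Q_0$ in $S$ number $o(\sigma)$. Choose $(\pi,\pi')\in Q_0$ with $\pi_i\ne0$ for almost all $i$.

For $(y,y')\in Y_k$, the vector $y\pi-\mu^{k-1}y'\pi'$ is orthogonal to the restriction of $H_{k-1}$ to $S$. It therefore lies in a fixed space of dimension $o(\sigma)$. Consequently

$$(7)\qquad y\pi=\mu^{k-1}y'\pi'$$

on a subspace of $Y_k$ whose restriction to $S$ still has dimension $\sigma-o(\sigma)$. Wherever $\pi_i\ne0$ and $\pi'_i=0$, equation (7) forces $y_i=0$, so there are only $o(\sigma)$ such $i$.

Put $\mu^k_i=\pi_i/(\mu^{k-1}_i\pi'_i)$ where $\pi_i\pi'_i\ne0$. At the other $o(\sigma)$ indices, put $\mu^k_i=1$ and impose the additional equations $y'_i=y_i$. This defines $H_k$. Since $V_k+H_k\subseteq Y_k$, condition (6) holds for $k$.

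*Step 3: returning to the loadings.* Put $\kappa=\mu^1\cdots\mu^d$. Let $v^k_i$ be the columns, on $S$, of the $t$-row matrix spanning $M_k$. Since $M_1,\dots,M_d$ are balanced,

$$\sum_i(1-\kappa_i)\,v^1_i\otimes\dots\otimes v^d_i=0 .$$

By Lemma 5 with $s=0$, almost all of the vectors $(1-\kappa_i)v^1_i$ lie in a subspace of dimension at most $q$. By (4), such a subspace contains only $o(\sigma)$ of the $v^1_i$. Hence $\kappa_i=1$ for almost all $i$.

The list stays balanced when $M_k$ is replaced by $N_k$, which is the row space of $\Psi\Phi_k(A^k\,|\,B^k)$ for a generic $\Psi$ with $t$ rows. Thus, with mode $k$ written first,

$$\sum_i\Psi\Phi_k\Big(a^k_i-\frac{\kappa_i}{\mu^k_i}\,b^k_i\Big)\otimes\bigotimes_{l\ne k}v^l_i=0 .$$

By Lemma 5, almost all of the vectors $\Psi\Phi_k(b^k_i-\mu^k_ia^k_i)$ lie in a subspace of dimension at most $q$. Now $\Psi$ was chosen after $\mu^k$ and has $t>q$ rows. It therefore sends every subfamily of the vectors $\Phi_k(b^k_i-\mu^k_ia^k_i)$ of rank greater than $q$ to one of rank greater than $q$. So there is a subspace $X'_k$, of dimension at most $q$, with

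$$(8)\qquad\Phi_k(b^k_i-\mu^k_ia^k_i)\in X'_k\quad\text{for almost all }i .$$

*Step 4: removing the projections.* For $k=1$ there is no projection in (8). Repeating Steps 1–3 with mode $k$ placed first therefore gives a permutation $\theta$, nonzero scalars $\nu_i$, and a subspace $X_k$ of dimension at most $q$, with

$$(9)\qquad b^k_i-\nu_ia^k_{\theta(i)}\in X_k\quad\text{for almost all }i .$$

Reduce $\Phi_kA^k$ modulo $X'_k+\Phi_kX_k$. By Lemma 1(c), the reduced matrix is $t$-full. By (8) and (9), its columns satisfy $\mu^k_i\bar a_i=\nu_i\bar a_{\theta(i)}$ for almost all $i$. If such an $i$ has $\theta(i)\ne i$ or $\nu_i\ne\mu^k_i$, then $\bar a_i$ is zero or parallel to another column. Lemma 1(e) allows only $o(\sigma)$ such indices.

Thus, for almost all $i$, we have $b^k_i\equiv\mu^k_ia^k_i\pmod{X_k}$ for every $k$, and $\kappa_i=1$. ∎

## IV. TESTING THE LIMITS OF THE PRINCIPLE

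Before drawing conclusions, it is useful to see from synthetic loadings how much can be hoped for.

### The Errors Can Really Occur

**Example.** Let $p$ be an integer with $1\le p\le n/32$, and let $r=2pn^{d-2}$. There are $n\times r$ matrices $A^1,\dots,A^d$, each with algebraically independent entries, and a competing solution for which every representation (2) has

$$\operatorname{rank}E_1\ge p=\frac r{2n^{d-2}} .$$

*Proof:* Consider the solutions of $[\Lambda,A^2,\dots,A^d]=0$, where $\Lambda$ is $p\times r$. For $k=2,3$, let $\Omega_k$ be the open subset on which the row spaces of all these matrices except $A^k$ have a product of the largest possible dimension, $r/2$. Each $\Omega_k$ is a vector bundle over a nonempty open set of the remaining matrices. It is therefore irreducible, and it is defined over $\mathbb Q$.

The two sets meet. On the first $r/2$ columns, put $A^2=0$ and let the columns of the other matrices run through all combinations of standard basis vectors. On the last $r/2$ columns, do the same with $A^3=0$. Hence $\Omega_2$ and $\Omega_3$ have a common generic point over $\mathbb Q$. At that point each of $\Lambda,A^2,\dots,A^d$ has algebraically independent entries.

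Take $A^1$ with algebraically independent entries, and an $n\times p$ matrix $F$ of rank $p$. Replacing $A^1$ by $B^1=A^1+F\Lambda$ does not change the array.

Suppose that $B^1=A^1RD_1+E_1$ with $\operatorname{rank}E_1<p$. Then $A^1-A^1RD_1$ has rank less than $2p$. Modulo its column space, every column of $A^1$ at which $RD_1$ differs from the identity is zero or parallel to another. By Lemma 1(c) and (e), there are at most $4(2p+2pr/n)\le r/2$ such columns. On the remaining columns $E_1=F\Lambda$, which has rank $p$ there. This is a contradiction. ∎

### The Number of Factors

Take $p=1$ in the example. For $n\ge32$, no condition that examines the matrices separately, and accepts all those with algebraically independent entries, can guarantee uniqueness at $r=2n^{d-2}$.

There is also a limit for conditions of any kind. An $r$-factor solution with $n$ rows in each mode has $r(dn-d+1)$ parameters, and the array has $n^d$ entries. Uniqueness for generic loadings thus requires $r=O(n^{d-1})$.

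The next two sections attain all three of these orders of magnitude.

## V. A UNIQUENESS THEOREM FOR SEPARATELY ADEQUATE MODES

### The Basic Theorem

**Theorem 1.** For every $d\ge3$ there are constants $\delta>0$ and $C$ with the following property. Let $n$ be a positive integer, and let $A^1,\dots,A^d$ have $r\le\delta n^{d-1}$ columns. Suppose that

$$(10)\qquad\rho_n(A^k_T)\ge(1-\delta)|T|\quad\text{for every mode }k\text{ and every set }T\text{ of columns.}$$

Then every $r$-factor solution $B^1,\dots,B^d$ for the same array satisfies (2) with

$$\operatorname{rank}E_k\le Cr/n^{d-2}\qquad(k=1,\dots,d).$$

In particular, the solution is unique if $r<n^{d-2}/C$.

The matrices need not have $n$ rows. Those of full column rank satisfy (10) for every $n$, so taking $n$ large recovers Jennrich's theorem. Condition (10) also holds if each matrix, by itself, has at least $n$ rows and algebraically independent entries.

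*Proof:* We first put Lemma 7 in finite form. There is an $\varepsilon\in(0,1/2]$, depending only on $d$, with the following property. If two $\sigma$-term solutions for one array, and an integer $q\ge0$, satisfy

$$(11)\qquad q+1\le\varepsilon n,\qquad\sigma\le\varepsilon(q+1)n^{d-2},\qquad\operatorname{def}_n(A^k)\le\varepsilon\sigma\ \text{ for all }k,$$

then at least half of the terms can be paired so as to agree modulo subspaces of dimension at most $q$. Otherwise, counterexamples with $\varepsilon\to0$ would form a sequence contradicting Lemma 7.

Choose $\delta\le\varepsilon^2/(12d)$, so small that $1\le r\le\delta n^{d-1}$ forces $n\ge2/\varepsilon$. Put $\beta=\varepsilon n^{d-2}/(4d)$.

Consider all choices of subspaces $X_1,\dots,X_d$, together with a partial pairing of given terms with competing terms that agree with them modulo these subspaces. Let $\sigma$ be the number of unpaired given terms, and let $p=\sum_k\dim X_k$. Make a choice that minimizes $\sigma+\beta p$. Comparison with zero subspaces and no pairs shows that

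$$(12)\qquad p\le r/\beta\le\varepsilon n/3 .$$

We claim that $\sigma\le3p/\varepsilon$. Suppose not. Modulo the $X_k$, the paired terms cancel, leaving two $\sigma$-term solutions for one array. By (10), (12) and Lemma 1(c), the remaining given matrices have defect at most

$$\delta\sigma+p+p\sigma/n\le\varepsilon\sigma .$$

The integer $q=\lfloor\sigma/(\varepsilon n^{d-2})\rfloor$ is at most $\delta n/\varepsilon$, so it satisfies (11). We can therefore enlarge each $X_k$ by at most $q$ dimensions and pair at least $\sigma/2$ further terms. The quantity $\beta p$ rises by at most $\beta dq\le\sigma/4$. This contradicts minimality, and proves the claim.

By (4), (10) and (12), at most $2\dim X_k$ columns of $A^k$ lie in $X_k$. Hence at most $2p$ given terms vanish modulo the subspaces. For any other paired term, equality of nonzero product tensors shows that the paired columns are proportional modulo each $X_k$, with scalars whose product is one.

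Complete the pairing to a permutation, and use the scalar one at all remaining indices. We obtain (2), with all but $2p+3p/\varepsilon$ columns of $E_k$ lying in $X_k$. Therefore

$$\operatorname{rank}E_k\le(3+3/\varepsilon)\,p\le(3+3/\varepsilon)\,\frac{4d}{\varepsilon}\cdot\frac r{n^{d-2}} .\qquad∎$$

### Removing the Errors

Put $e=Cr/n^{d-2}$. The example of Section IV arose from a relation among $d-1$ of the modes. The following condition excludes relations of that kind.

**Condition (U).** Let $k$ be any mode and let $\lambda\in\mathbb C^r$. If $\sum_i\lambda_i\bigotimes_{l\ne k}a^l_i$ vanishes modulo subspaces of dimension at most $e$, one in each mode $l\ne k$, then $\lambda$ has fewer than $n^{d-2}/(dC)$ nonzero entries.

**Theorem 2.** Under the hypotheses of Theorem 1 and Condition (U), the solution is unique.

*Proof:* Renumber and rescale a competitor so that $B^k=A^k+E_k$ with $\operatorname{rank}E_k\le e$. Fix $k$, and reduce every other mode $l$ modulo the column space of $E_l$. Subtracting the two expressions for the array shows that every $\lambda$ in the row space of $E_k$ satisfies the premise of (U). A generic such $\lambda$ is nonzero at every nonzero column of $E_k$. Hence $E_k$ has fewer than $n^{d-2}/(dC)$ nonzero columns.

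The two solutions thus differ in fewer than $n^{d-2}/C$ terms. Cancel the others. Condition (10) holds for the remaining columns, and Theorem 1 shows that they form a unique solution. ∎

### An Algebraic Form of the Hypothesis

A matrix with rational entries has $n$-fold rank equal to its ordinary rank. Nevertheless, Theorem 1 extends to an algebraic condition that applies to such matrices as well.

**Corollary 1.** If $r\le\delta n^{d-1}$, there is a nonzero integer polynomial $f$ in the entries of one $n\times r$ matrix with the following property. The conclusion of Theorem 1 holds for all $n\times r$ loadings with $f(A^k)\ne0$ for every $k$.

*Proof:* By elimination of quantifiers, the tuples $(A^1,\dots,A^d)$ for which the conclusion fails form a constructible set defined over $\mathbb Q$. Each $\mathbb Q$-irreducible component of its closure has a generic point in the set. At that point, by Theorem 1, some $A^k$ has algebraically dependent entries. The resulting polynomial relation holds on the whole component. Multiply these finitely many polynomials, using one set of variables for all modes. ∎

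## VI. GENERALIZATION TO SYMMETRIC AND OTHER LINKED MODELS

Condition (U) follows from a weak form of independence, which survives even when all the loading matrices are equal.

**Theorem 3.** For every $d\ge3$ there is a constant $c>0$ with the following property. Let $r\le cn^{d-1}$, and let each of the $n\times r$ matrices $A^1,\dots,A^d$ have algebraically independent entries. Suppose that from any $d-1$ of them one can choose $\lfloor n/d\rfloor$ rows each, so that all the chosen entries are algebraically independent. Then, for any nonzero weights $\omega_i$, the solution

$$\sum_{i=1}^r\omega_i\,a^1_i\otimes\dots\otimes a^d_i$$

is unique.

*Proof:* Otherwise there is a sequence of counterexamples with $r=o(n^{d-1})$, and hence with $n\to\infty$ and $e=o(n)$. Absorbing the weights into one mode gives its column sets $T$ a defect of at most $|T|/n$, so (10) eventually holds. The weights have no effect on (U). By Theorem 2, Condition (U) must fail, say for $k=1$.

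Let the offending vector $\lambda$ have support $S$, of size $\sigma\ge n^{d-2}/(dC)$. Then $e=o(\sigma)$. Put $m=\lfloor n/d\rfloor$, and let $G_2,\dots,G_d$ be the chosen submatrices, restricted to $S$. The relation passes to these submatrices. So there are matrices $\Psi_l$, of size $(m-\lfloor e\rfloor)\times m$ and full row rank, with

$$(13)\qquad\sum_{i\in S}\lambda_i\bigotimes_{l=2}^d\Psi_lg^l_i=0 .$$

Taken in reduced echelon form, each $\Psi_l$ has at most $em$ free entries.

Let $Q$ be the product of the row spaces of $\Psi_2G_2,\dots,\Psi_{d-1}G_{d-1}$, and let $z=\dim Q$. Equation (13) says that the rows of $\Psi_dG_d$ are orthogonal to $\lambda Q$. This imposes $(m-\lfloor e\rfloor)z$ independent linear equations on $G_d$.

The entries of $G_d$ are algebraically independent over the field generated by $G_2,\dots,G_{d-1}$. The coefficients of the equations lie in an extension of that field of transcendence degree at most $\sigma+dem$. It follows that

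$$(m-e)z\le\sigma+dem .$$

Thus $z=O(\sigma/n+e)$, which is both $o(\sigma)$ and $o(m^{d-2})$.

By Lemma 1(c), each $\Psi_lG_l$ is $m$-full. Lemma 4(ii), with $b=1$ and $h=d-2$, says that a space of dimension $z$ contains only $o(\sigma)$ of the tensors $\bigotimes_{l=2}^{d-1}\Psi_lg^l_i$. But all $\sigma$ of them lie in such a space. This is a contradiction. ∎

For three modes, the theorem applies whenever the matrices are algebraically independent in pairs. For instance, the third may be the sum or the entrywise product of the first two. It also applies when matrices are repeated.

**Corollary 2.** Let $r\le cn^{d-1}$. Assign to each mode one of the $n\times r$ matrices $F_1,\dots,F_g$, with repetitions allowed. For all $(F_1,\dots,F_g)$ outside a proper algebraic set, and all nonzero weights, the resulting solution is unique among all solutions, whether or not they share its pattern of repetitions.

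*Proof:* If the $F_j$ have jointly algebraically independent entries, Theorem 3 applies, using disjoint sets of rows in different modes. The tuples for which uniqueness fails, for some nonzero weights, form a constructible set over $\mathbb Q$. This set omits a generic point, so it is not dense. ∎

With one matrix, a generic symmetric array

$$\sum_{i=1}^ra_i^{\otimes d},\qquad a_i\in\mathbb C^n,\quad r\le cn^{d-1},$$

has ordinary tensor rank $r$, and this is its only decomposition with $r$ terms. With the pattern $F_1,F_1,F_2$, every exact $r$-factor fit to a generic $n\times n\times n$ array of the Carroll–Chang type recovers the symmetry of the first two modes, provided $r\le cn^2$. Both conclusions hold with probability one for real loadings drawn from a density.

## VII. THE THEOREM IN RELATION TO OTHER UNIQUENESS RESULTS

### Kruskal's Theorem and Its Extensions

For matrices with $n$ rows, the conditions of Kruskal (1977) and of Sidiropoulos and Bro (2000) require $2r\le d(n-1)+1$. Derksen (2013) showed that this cannot be improved in terms of Kruskal ranks. Lovitz and Petrov (2023) obtained a more general criterion from the ranks of all column subsets, and Sivan (2026) made it algorithmic, but its largest $r$ is the same.

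For $d\ge4$, Theorem 1 raises the range of separate conditions on the modes from order $n$ to the best possible order, $n^{d-2}$. For $d=3$, its new content is the representation (2) for quadratically many factors, and exact uniqueness in that range comes from Theorems 2 and 3.

### Conditions Involving Several Modes

Condition (U) is modelled on the conditions of Jiang and Sidiropoulos (2004) and of Domanov and De Lathauwer (2013). For three modes, these ask that $\sum_i\lambda_ia^k_i\otimes a^l_i$ have rank at least $\min(|\operatorname{supp}\lambda|,m)$. In the uniqueness theorem of Gubkin (2021), the closest to Theorem 2, one pair of modes must satisfy this with $m\ge r-n+2$. That confines $r$ below $2n$. When $r<n^2/(6C^2)$, our Condition (U) follows if all three pairs satisfy it with only $m=\lfloor2Cr/n\rfloor+1$. The price is hypothesis (10).

The criteria of Koiran (2024) and of Kothari, Moitra and Wein (2024) reach $4n/3$ and $(2-\varepsilon)n$ factors, and can be checked efficiently. For higher orders, grouping the modes before applying Kruskal's theorem reaches order $n^{\lfloor(d-1)/2\rfloor}$ (Chiantini, Ottaviani and Vannieuwenhoven, 2017a). Bhaskara, Charikar and Vijayaraghavan (2014) proved a permutation lemma tolerating errors of small norm, whereas Lemma 6 tolerates errors of small rank.

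### Generic Uniqueness and Comon's Conjecture

For *jointly* generic matrices, uniqueness with order $n^{d-1}$ factors is known, with explicit and much better constants (Strassen, 1983; Bocci, Chiantini and Ottaviani, 2014). Counting by transcendence degree is likewise a classical device (Bürgisser, Clausen and Shokrollahi, 1997). What is new here is that the modes may be linked.

For symmetric arrays, Chiantini, Ottaviani and Vannieuwenhoven (2017b) settled generic uniqueness among *symmetric* decompositions. This does not exclude a shorter nonsymmetric one. Comon's conjecture asserted that there never is one (Comon, Golub, Lim and Mourrain, 2008), and it is false for special arrays (see Lovitz, 2026a).

For generic arrays, flattening methods verify the conjecture for order $n^{\lfloor d/2\rfloor}$ terms (see Casarotti, Massarenti and Mella, 2018). A recent preprint (arXiv:2612.30925) treats the related comparison of symmetric with partially symmetric rank for three modes. Corollary 2 verifies the conjecture generically, together with uniqueness, for order $n^{d-1}$ terms. For each fixed $d$, this is a constant fraction of the generic symmetric rank. For $n\times n\times n$ arrays with symmetric slices, the corollary improves the linear bounds of Domanov and De Lathauwer (2015) to a quadratic one.

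### Remaining Questions

The results have two limitations. First, the constants have not been computed, so the gains are established only for large $n$. The theorems contain Jennrich's, but they do not contain Kruskal's, and they do not account for Harshman's particular $8\times8\times8$ experiment.

Second, the polynomial of Corollary 1 is not exhibited, and no efficient test is provided. This may be hard to remedy, since the best known lower bounds on the rank of explicit $n\times n\times n$ integer arrays are only about $3n$ (Lovitz, 2026b). Finding useful constants, and conditions of comparable strength that can be checked on observed loadings, remain open problems.
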